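\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Pt}{\widetilde{\Phi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
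\newcommand{\DR}{\mathsf{D}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\nt}[1]{\lVert #1\rVert_\tau}
\newcommand{\op}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How Much Can Compensating Inherited Quantization Error Help?\\
The Distortion--Rate Function of Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer that is being quantized can be refitted to cancel part of the error made before it. We ask how much this gains in a nonlinear network, and whether any other method of compression gains more. We study wide, deep residual networks with Gaussian weights and a standardized Lipschitz activation, such as ReLU, at every bit rate and on new inputs. Least-squares compensation, with a strength that tends to zero more slowly than the inverse depth, removes the whole effect of rounding on the linear part of the activation. The remaining error solves a scalar differential equation. It is strictly smaller than the error of the best decoder of independently rounded weights, and it equals the best error attainable when those weights are supplemented by any message of vanishing rate. A small fixed strength leaves an excess proportional to the strength, even with unlimited calibration data. When the residual stream is whitened, we prove a matching converse against all encoders and all decoders. This determines the distortion--rate function of the whole network at every rate, and shows that one sequential pass of pruning, rounding and weak compensation, with a smoothed activation, attains it. Dithered scalar rounding costs at most $0.255$ bit per weight more.
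\end{abstract}

\section{Introduction}

When a network is quantized layer by layer, each layer receives an input that earlier rounding has already disturbed. QEP \cite{qep}, GPTAQ \cite{gptaq}, Qronos \cite{qronos} and WaterSIC \cite{watersic} refit the layer to cancel some of this disturbance. Guo \cite{guo} proved that in linear networks, under dithered rounding, such compensation cannot increase the mean-square output error. In a class of square linear networks he showed that full strength is best and gains $10\log_{10}L$~dB at depth $L$ and fine resolution. He also gave small ReLU networks in which compensation does harm. All of these statements concern a fixed calibration input.

This leaves open what compensation is worth in the networks to which it is applied, which are wide, deep, nonlinear and residual. Two comparisons are needed. One is with rounding that does not compensate. The other is with everything else that could be done with the same number of bits, including joint rounding of all layers, retraining, and distillation into another architecture. Both should be made at a fixed bit rate, where the errors are not small and a positive fraction of the ReLUs change state.

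Information-theoretic limits are known for one linear layer \cite{optqmm,watersic,waterkron}, and there are rate--distortion bounds for networks \cite{gao,jeon}. They do not determine how much can be saved by exploiting the dependence between layers.

We make both comparisons for residual networks with random weights. Split the activation into its best linear approximation and a remainder. The linear parts of all the blocks act on one $d$-dimensional space of functions, so an error made there by one block can be repaired by the next. The remainders are almost orthogonal from neuron to neuron, so a block cannot repair the errors of other blocks in them. A repair also has a price, because it disturbs the remainder of the block that makes it. This price is quadratic in the size of the repair, and it vanishes if the work is shared among many blocks. Weak compensation therefore makes the linear part of the network exact at no cost in rate. The converse shows that nothing else comes free.

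\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{The error with and without compensation, at every rate} (Sections~\ref{sec:wide} and~\ref{sec:comp}). Theorem~\ref{thm:comp} gives the limiting error of weak compensation, and shows that a small fixed strength $\alpha$ adds an excess of order $\alpha$. Proposition~\ref{prop:base} gives the error of the best decoder without compensation, which is strictly larger.
\item \textbf{The distortion--rate function} (Section~\ref{sec:converse}). With a whitened stream, no code of any kind does better than weak compensation with the best allocation of bits (Theorem~\ref{thm:main}). The limit is the value of a one-dimensional control problem.
\item \textbf{A limit for corrections of vanishing rate} (Section~\ref{sec:supp}). With or without whitening, no supplement to the rounded weights that takes $o(1)$ bits per weight improves on weak compensation (Theorem~\ref{thm:supp}).
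\end{enumerate}

\paragraph{Scope.} The weights and inputs are Gaussian. The width tends to infinity first and the depth second. The encoder knows the input distribution, so finite calibration sets are not treated. We report no experiments and make no claim about trained models.

\section{Setting}\label{sec:setting}

The input is $x\sim N(0,I_d)$. A \emph{family} $Y$ is a vector of $d$ square-integrable functions of $x$. We treat it as a matrix with $d$ rows and one column for each input, so that $YY'^\top=\E_x[Y(x)Y'(x)^\top]$. Write $\tau=d^{-1}\tr$, $\nt{Y}^2=\tau(YY^\top)$, and $\op{\cdot}$ for the operator norm. Logarithms are natural and rates are in nats unless bits are named.

\paragraph{The network.} Let $g\sim N(0,1)$ and let $\phi$ be Lipschitz, with $\E\phi(g)=0$ and $\E\phi(g)^2=1$. Let $b_k$ be its coefficients in the orthonormal Hermite basis, and put
\[
\mu=b_1,\qquad \nu=1-\mu^2,\qquad \psi(z)=\phi(z)-\mu z,\qquad \kappa(q)=\sum_{k\ge2}b_k^2q^k .
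\]
We assume $0<\mu^2<1$. Standardized ReLU, GELU, SiLU and $\tanh$ qualify. We have $\kappa(1)=\nu$ and $|\kappa'(q)|\le\kappa'(1)|q|$ on $[-1,1]$, with $\kappa'(1)<\infty$. Outside this interval we continue $\kappa$ by constants.

Fix $T>0$ and put $h=T/L$. The network is
\begin{equation}\label{eq:net}
X_0=x,\qquad X_{l+1}=N_l\bigl(X_l+\sqrt h\,V_l\,\phi(W_lX_l)\bigr),\qquad 0\le l<L,
\end{equation}
where the $d\times d$ matrices $V_l,W_l$ have independent $N(0,1/d)$ entries. A \emph{neuron} $i$ consists of a row $w_i$ of some $W_l$ and the corresponding column $v_i$ of $V_l$. There are $Ld$ neurons and $n=2Ld^2$ weights. We consider two normalizations. \emph{Scalar normalization} is $N_l=(1+h)^{-1/2}I$. \emph{Whitening} is $N_l=\Sigma_l^{-1/2}$, where
\[
\Sigma_l=(I+\sqrt h\,\mu V_lW_l)(I+\sqrt h\,\mu V_lW_l)^\top+h\nu V_lV_l^\top .
\]
As $d\to\infty$, the first keeps $\tau(X_lX_l^\top)=1$ and the second keeps $X_lX_l^\top=I$ (Lemma~\ref{lem:wick}). Whitening is the wide limit of decorrelated batch normalization \cite{dbn}. It removes the anisotropy of the stream, which is what feedback within a layer exploits \cite{gptq,watersic}.

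With $M_l=N_l(I+\sqrt h\,\mu V_lW_l)$, $B_l=N_lV_l$ and $\Xi_l=\psi(W_lX_l)$, the recursion becomes
\begin{equation}\label{eq:split}
X_{l+1}=M_lX_l+\sqrt h\,B_l\Xi_l .
\end{equation}
The \emph{propagators} are $\Phi_{m,l}=M_{m-1}\cdots M_l$.

\paragraph{Codes.} A code of rate $R$ maps the weights to a prefix-free string of expected length at most $nR$ nats. The decoder maps the string to an arbitrary family $\Xh$. The two may share randomness that is independent of the weights. Let $\DR_{L,d}(R)$ be the infimum of $\E\nt{X_L-\Xh}^2$ over all such codes.

\paragraph{Schedules.} A \emph{schedule} $\Pi$ assigns to each $t\in[0,T]$ a finitely supported probability measure $\Pi_t$ on $\{(0,0)\}\cup(0,1)^2$, and is constant on each of finitely many intervals. The neurons of block $l$ are given \emph{types} $(r_i,p_i)$ in the proportions $\Pi_{lh}$. The numbers $r_i$ and $p_i$ are the fidelities of $v_i$ and $w_i$. Neurons of type $(0,0)$ are pruned, and the others are \emph{active}. The schedule is \emph{proper} if no $\Pi_t$ is concentrated at $(0,0)$. Put $\iota(x)=-\frac12\log(1-x)$ and
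\[
R(\Pi)=\frac1{2T}\int_0^T\!\!\int\bigl(\iota(r)+\iota(p)\bigr)\,d\Pi_t\,dt,\qquad F_t(q)=\int r\,\kappa(pq)\,d\Pi_t .
\]
Let $q_\Pi$ solve
\begin{equation}\label{eq:ode}
q'=-\nu q+F_t(q),\qquad q(0)=1,
\end{equation}
and define
\begin{equation}\label{eq:Dstar}
\DR^*(R)=\inf\bigl\{\E[1-q_\Pi(T)]:\ \Pi\text{ a random schedule with }\E R(\Pi)\le R\bigr\}.
\end{equation}
This function is convex, hence continuous for $R>0$. Mixtures of two schedules suffice in the infimum.

\paragraph{The compensated scheme.} A pruned neuron has $\hat v_i=\hat w_i=0$. For an active neuron we round the targets $w_i$ and $v_i+\gamma_i/r_i$, where $\gamma_i$ is a correction, and shrink the results:
\[
\hat w_i=p_i(w_i+e_i),\qquad \hat v_i=r_i(v_i+e_i')+\gamma_i .
\]
The entries of $e_i$ and $e_i'$ are centred, with variances $(1-p_i)/(p_id)$ and $(1-r_i)/(r_id)$. They are independent of one another and of the weights. They are either uniform, as under subtractive dither on an unbounded grid, or Gaussian, as for an ideal vector quantizer. In matrix form $\Vh_l=\Vh_l^\circ+\Gamma_l$, where $\Gamma_l$ has columns $\gamma_i$.

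For $0\le s\le1$ let $\phi^{(s)}(z)=\E\phi(z+\sqrt{1-s}\,g)$, and define $\psi^{(s)}$ likewise. The quantized network has no normalization layers:
\[
\Xh_0=x,\qquad \Xh_{l+1}=\Xh_l+\sqrt h\,\Vh_l\Yh_l,\qquad (\Yh_l)_i=\phi^{(s_i)}(\hat w_i^\top\Xh_l).
\]
The inherited error is $\delta_l=X_l-\Xh_l$. Compensation with strength $\alpha$ is the least-squares correction $\alpha h^{-1/2}\delta_l\Yh_l^\top(\Yh_l\Yh_l^\top)^+$. It adds to the stream $\alpha$ times the projection of $\delta_l$ onto the row space of $\Yh_l$.

We evaluate the moments in this formula by their wide limits, which the encoder computes as follows. Put $\Mh_l=I+\sqrt h\,\mu\Vh_l\Wh_l$, $G_0=\Gh_0=I$, and
\begin{equation}\label{eq:gram}
\begin{aligned}
G_{l+1}&=M_lG_l\Mh_l^\top+hB_lD_l\Vh_l^\top,&\qquad D_l&=\diag\kappa\bigl(p_i\tau(G_l)\bigr),\\
\Gh_{l+1}&=\Mh_l\Gh_l\Mh_l^\top+h\Vh_l\Dh_l\Vh_l^\top,&\Dh_l&=\diag\kappa\bigl(p_i\tau(\Gh_l)\bigr).
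\end{aligned}
\end{equation}
These matrices stand for $X_l\Xh_l^\top$ and $\Xh_l\Xh_l^\top$. With $\Lambda_l=G_l-\Gh_l$, the scheme is defined by
\begin{equation}\label{eq:Gamma}
s_i=\min\{1,p_i\tau(\Gh_l)\},\qquad
\Gamma_l=\alpha h^{-1/2}\mu\,\Lambda_l\Wh_l^\top\bigl(\mu^2\Wh_l\Gh_l\Wh_l^\top+\Dh_l\bigr)^+ .
\end{equation}
As a safeguard, $\Gamma_l$ is set to zero if its norm exceeds $1$. Block $l$ is encoded without looking at later blocks.

\paragraph{Conventions.} An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $d\to\infty$ with $L$ fixed and large. We write $o_d(1)$ for a quantity that tends to zero in probability in this limit, and $o(1)$ for one that does so when $d\to\infty$ and then $L\to\infty$. Constants $c,C$ and those in $O(\cdot)$ do not depend on $d$, $L$ or $\alpha$. Constants $C_L$ may depend on $L$.

\paragraph{Summary of the results.} Table~\ref{tab:map} lists the limiting errors.

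\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{7.6cm}p{3.3cm}p{3.9cm}@{}}
\toprule
Description of the weights, and decoder & Limiting error & Normalization\\
\midrule
Independent rounding, best decoder & $1-q^\circ_\Pi(T)$ & both (Prop.~\ref{prop:base})\\
Rounding with weak compensation, quantized network & $1-q_\Pi(T)$ & both (Thm.~\ref{thm:comp})\\
Independent rounding and any message of vanishing rate, any decoder & at least $1-q_\Pi(T)$ & both (Thm.~\ref{thm:supp})\\
Best code of rate $R$ & $\DR^*(R)$ & whitening (Thm.~\ref{thm:main})\\
\bottomrule
\end{tabular}
\caption{The first and third rows assume Gaussian rounding errors. For every schedule $q^\circ_\Pi(T)<q_\Pi(T)$.}\label{tab:map}
\end{table}

\section{Wide networks: two trajectories}\label{sec:wide}

\subsection{The nonlinear parts}

We need inner products between neurons of two networks whose weights may be dependent in any way. They are easiest to compute in a polynomial version of the network. Fix a large degree $k_0$ and write $\diamond$ for the Wick product \cite{janson}. Put
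\[
\psi^\diamond(z)=a\sum_{k=2}^{k_0}\frac{b_k}{\sqrt{k!}}\,z^{\diamond k},\qquad \kappa^\diamond(q)=a^2\sum_{k=2}^{k_0}b_k^2q^k,
\]
with $a>0$ chosen so that $\kappa^\diamond(1)=\nu$. The \emph{Wick network} $X^\diamond_l$ is \eqref{eq:split} with $\psi^\diamond$ in place of $\psi$. Its \emph{pre-activation families} are $W_lX_k^\diamond$ for $k\le l$. Define $A_0=I$ and $A_{l+1}=M_lA_lM_l^\top+h\nu B_lB_l^\top$. Under whitening $A_l=I$, and under scalar normalization $\tau(A_l)=1+o_d(1)$.

\begin{lemma}[Wick networks]\label{lem:wick}
Fix $L$. Then $\nt{X_l-X_l^\diamond}\to0$ in probability as $d\to\infty$ and then $k_0\to\infty$. For each $k_0$ there is a set of weights, of probability tending to one, on which the following hold uniformly, with constants $C_L$ that may depend on $k_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item The families $X_l^\diamond$, the pre-activation families and their images under $\psi^\diamond$ have operator norm at most $C_L$. For $k\le l$, $\nt{X_l^\diamond X_k^{\diamond\top}-\Phi_{l,k}A_k}=o_d(1)$.
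\item Pre-activations of different neurons have inner product at most $d^{-2/5}$ in absolute value. For one neuron, $\langle w_i^\top X_k^\diamond,w_i^\top X_{k'}^\diamond\rangle=\tau(X_k^\diamond X_{k'}^{\diamond\top})+o_d(1)$.
\item If $U,U'$ are pre-activation families of any two networks in this set, then $\psi^\diamond(U)X_0^\top=0$ and
\[
\nt{\psi^\diamond(U)\psi^\diamond(U')^\top-\kappa^\diamond[UU'^\top]}=o_d(1),
\]
where square brackets mean that the function is applied entrywise.
\end{enumerate}
\end{lemma}

\begin{proposition}[Gram recursion]\label{prop:gram}
Fix $L$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item If w.h.p.\ $p_i\tau(\Gh_l)\le1-c$ for all neurons, then $\tau(X_l\Xh_l^\top)=\tau(G_l)+o_d(1)$ and $\tau(\Xh_l\Xh_l^\top)=\tau(\Gh_l)+o_d(1)$.
\item Let $X'$ be a second network of the form \eqref{eq:net}. Suppose that the pairs of corresponding weights are independent and Gaussian, with correlation $r_i$ in $v_i$ and $p_i$ in $w_i$. Then $\tau(X_lX_l'^\top)=\tau(G_l)+o_d(1)$, where now $G_{l+1}=M_lG_lM_l'^\top+hB_lD_lB_l'^\top$.
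\end{enumerate}
\end{proposition}

Both statements are proved in Appendix~\ref{app:wick}. For fixed $L$, all moments of $\nt{X_L}$ and $\nt{\Xh_L}$ are bounded in $d$. Indeed, the activations are Lipschitz, $\op{\Gamma_l}\le1$, and under whitening $M_lM_l^\top+h\nu B_lB_l^\top=I$. Estimates of the errors in probability therefore hold in expectation as well.

\subsection{The linear parts}

W.h.p.\ all the matrices $V_l,W_l,\Vh_l^\circ,\Wh_l$ have bounded norm. Then, in operator norm,
\begin{equation}\label{eq:expand}
M_l=I+\sqrt h\,Z_l+O(h),\qquad B_l=V_l+O(\sqrt h).
\end{equation}
Here $Z_l=\mu V_lW_l$ under scalar normalization, and $Z_l=\frac\mu2(V_lW_l-W_l^\top V_l^\top)$ under whitening.

Let $\mathcal F_k$ be generated by the weights and rounding errors of the blocks before $k$. Call $\mathcal F_{k+1}$-measurable matrices $U_k$ \emph{noise terms} if $\E[\exp(s\,u^\top U_ku')\mid\mathcal F_k]\le\exp(Cs^2/d)$ for all unit vectors $u,u'$ and all $|s|\le cd$. Examples are $V_k$, $\Vh_k^\circ$, $Z_k$, $\Vh_k^\circ\Wh_k$, and the centred versions of $\Wh_k^\top\Wh_k$, $V_kDV_k^\top$, $V_kD\Vh_k^{\circ\top}$ and $\Vh_k^\circ D\Vh_k^{\circ\top}$, for bounded $\mathcal F_k$-measurable diagonal $D$. For the first two, $u^\top U_ku'$ is subgaussian with variance proxy $O(1/d)$. For the others it is a sum of $d$ independent centred variables of subexponential norm $O(1/d)$. Multiplication by bounded $\mathcal F_k$-measurable matrices preserves the property. Markov's inequality with $s=cd/\sqrt{m-l}$, and a union bound over a net of the sphere, give
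\begin{equation}\label{eq:mart}
\Bigl\lVert\sum_{l\le k<m}U_k\Bigr\rVert\le C\sqrt{m-l}\quad\text{for all }l<m,\ \text{w.h.p.}
\end{equation}

\begin{lemma}[Propagators]\label{lem:prop}
W.h.p., for all $l\le m$ and with $t=h(m-l)$:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $\op{\Phi_{m,l}^{\pm1}}\le C$ and $\op{\Phi_{m,l}-I}\le C\sqrt t$;
\item for given bounded $\mathcal F_l$-measurable matrices $Y_l$, $\tau(\Phi_{m,l}Y_l\Phi_{m,l}^\top)=e^{-\nu t}\tau(Y_l)+O(\sqrt h)$;
\item under whitening, $\op{\Phi_{m,l}^\top\Phi_{m,l}-e^{-\nu t}I}=O(\sqrt h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Phi_{m,l}-I=\sum_{l\le k<m}(\sqrt hZ_k+O(h))\Phi_{k,l}$. Up to the first time its norm exceeds $\frac12$, \eqref{eq:mart} bounds it by $C\sqrt t$. That time is therefore not reached while $t$ is below a small constant. Longer intervals are unions of boundedly many short ones, and (i) follows.

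By rotation invariance $\E M_k^\top M_k$ is a multiple of the identity, and the multiple is $1-\nu h+O(h^{3/2})$. Where the weights have bounded norm, $M_k$ is a Lipschitz function of them. Gaussian concentration therefore puts $\tau(M_kYM_k^\top)$ within $o_d(1)$ of its conditional mean, for bounded $\mathcal F_k$-measurable $Y$. Iteration gives (ii).

Under whitening, $M_k^{-1}M_k^{-\top}=I+h\nu V_kV_k^\top+O(h^{3/2})$. By \eqref{eq:mart}, the matrices $Y_m=\Phi_{m,l}^{-1}\Phi_{m,l}^{-\top}$ satisfy $Y_m=I+\nu h\sum_{l\le k<m}Y_k+O(\sqrt h)$. Gronwall's inequality gives (iii).
\end{proof}

\subsection{Rounding without compensation}

As a baseline we take the best possible use of uncorrected rounded weights, whether or not the decoder is a network. Put $\vartheta=1$ for scalar normalization and $\vartheta=\frac12$ for whitening, and let $\beta_t=\int(1-rp)\,d\Pi_t$.

\begin{proposition}[No compensation]\label{prop:base}
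Let the errors be Gaussian and $\alpha=0$. The minimum of $\E\nt{X_L-\Xh}^2$ over all functions $\Xh$ of the rounded weights is $1-q_\Pi^\circ(T)+o(1)$, where $q^\circ_\Pi$ solves
\begin{equation}\label{eq:odebase}
q'=-(\nu+\vartheta\mu^2\beta_t)\,q+F_t(q),\qquad q(0)=1 .
\end{equation}
Moreover $q_\Pi(T)-q_\Pi^\circ(T)\ge\vartheta\mu^2Te^{-T}e^{-2R(\Pi)}$.
\end{proposition}

\begin{proof}
Draw a second network $X'$ independently from the posterior given the rounded weights. The minimum error is $\E\nt{X_L}^2-\E\tau(X_LX_L'^\top)$, and Proposition~\ref{prop:gram}(ii) applies to the pair. The matrix $\E M_l'^\top M_l$ is a multiple of the identity. By \eqref{eq:expand} the multiple is
\[
\E\nt{M_l}^2-\tfrac12\E\nt{M_l-M_l'}^2=1-\nu h-\vartheta\mu^2\beta_{lh}h+O(h^{3/2}).
\]
Also $\tau(B_lD_lB_l'^\top)=F_{lh}(\tau(G_l))+O(\sqrt h)$ w.h.p. By concentration, as in Lemma~\ref{lem:prop}(ii), $\tau(G_l)$ follows the Euler scheme for \eqref{eq:odebase} with error $O(h^{3/2})$ per step. This proves the first claim.

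Since $F_t$ is non-negative and non-decreasing on $[0,1]$, we have $q_\Pi\ge q_\Pi^\circ\ge e^{-t}$. The difference $u=q_\Pi-q_\Pi^\circ$ satisfies $u'\ge-u+\vartheta\mu^2\beta_te^{-t}$, so $u(T)\ge\vartheta\mu^2e^{-T}\int_0^T\beta_t\,dt$. Finally $1-rp\ge e^{-\iota(r)-\iota(p)}$, and Jensen's inequality gives the bound.
\end{proof}

\section{Weak compensation: the linear part becomes exact}\label{sec:comp}

Equations \eqref{eq:ode} and \eqref{eq:odebase} differ by one term, the loss in the linear part of the activation. Compensation removes this term at no cost in rate.

\begin{theorem}[Error of the compensated scheme]\label{thm:comp}
Take either normalization, either law of the rounding errors, and a proper schedule $\Pi$. There are $\alpha_0,c,C>0$ with the following property. If $\alpha=\alpha(L)\le\alpha_0$ and $\alpha L\to\infty$, then
\[
c\alpha-o(1)\ \le\ \nt{X_L-\Xh_L}^2-\bigl(1-q_\Pi(T)\bigr)\ \le\ C\alpha+o(1).
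\]
The scheme can be realized by a code of rate at most $R(\Pi)+C\alpha+o(1)$ with Gaussian errors. With dithered scalar rounding this bound increases by $\frac12\log_2(2\pi e/12)<0.255$ bit.
\end{theorem}

For instance, $\alpha=L^{-1/2}$ gives the limiting error $1-q_\Pi(T)$ at rate $R(\Pi)$. Every fixed $\alpha\in(0,\alpha_0]$ gives a larger error.

\begin{proof}
Put $\varepsilon=\sqrt{h/\alpha}$, which tends to zero. Matrix estimates are in operator norm and hold w.h.p.

\emph{Step 1 (a stopping rule).} By Lemma~\ref{lem:prop}(i) there are constants $c_0,C_0$ such that, for all $m$,
\[
4c_0I\preceq\Phi_{m,0}\Phi_{m,0}^\top,\qquad \Phi_{m,0}\Phi_{m,0}^\top+h\sum_{l<m}\Phi_{m,l+1}\Phi_{m,l+1}^\top\preceq\tfrac12C_0I .
\]
Let $p_*<1$ be the largest $p$ in the schedule. Stop at the first $l$ at which one of
\begin{equation}\label{eq:stop}
c_0I\preceq\Gh_l\preceq C_0I,\qquad \tau(\Gh_l)\le p_*^{-1/2},\qquad \op{\Lambda_l}\le b\varepsilon
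\end{equation}
fails. The constant $b$ is chosen in Step~2, and $\alpha_0$ after it. We estimate the process up to and including the stopping index, and find that it does not stop.

Before that index, $\Dh_l\succeq cI$ on the active coordinates. Hence $\op{\Gamma_l}\le Cb\sqrt\alpha$, which is less than $1$ if $\alpha_0$ is small, and the safeguard is not used. Thus
\[
\Mh_l=I+\sqrt h\,\Zh_l+\alpha\Lambda_lH_l,\qquad \Zh_l=\mu\Vh_l^\circ\Wh_l,\qquad H_l=\mu^2\Wh_l^\top(\mu^2\Wh_l\Gh_l\Wh_l^\top+\Dh_l)^+\Wh_l,
\]
with $c\Wh_l^\top\Wh_l\preceq H_l\preceq CI$ and $\Mh_l=I+O(\sqrt h)$.

\emph{Step 2 (the predictable error stays small).} By \eqref{eq:gram}, $\Lambda_{l+1}=(M_lG_l-\Mh_l\Gh_l)\Mh_l^\top+O(h)$. Expanding gives
\begin{equation}\label{eq:Lambda}
\Lambda_{l+1}=\Lambda_l(I-\alpha H_l\Gh_l)+\sqrt h\,U_l+O\bigl((1+b^2)h\bigr),\qquad U_l=Z_lG_l-\Zh_l\Gh_l+\Lambda_l\Zh_l^\top .
\end{equation}
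The $U_l$ are noise terms. Consider a window of $\lceil A/\alpha\rceil$ blocks starting at $l$, where $A\ge1$ is a constant to be chosen. We have
\[
\Gh_{k+1}-\Gh_k=\sqrt h\,(\Zh_k\Gh_k+\Gh_k\Zh_k^\top)+O(\alpha b\varepsilon+h),
\]
so \eqref{eq:mart} gives $\Gh_k=\Gh_l+o(1)$ throughout the window. Summing \eqref{eq:Lambda} and using \eqref{eq:mart} again, we find for $m$ in the window and $L$ large that
\[
\Lambda_m=\Lambda_l-\alpha\sum_{l\le k<m}\Lambda_kH_k\Gh_l+E_m,\qquad\op{E_m}\le C\sqrt A\,\varepsilon .
\]
The constant here does not depend on $b$, because the terms involving $b$ are $o(\varepsilon)$. Equivalently,
\begin{equation}\label{eq:window}
\Lambda_{m+1}-E_{m+1}=(\Lambda_m-E_m)(I-\alpha H_m\Gh_l)-\alpha E_mH_m\Gh_l .
\end{equation}

Conjugation by $\Gh_l^{1/2}$ turns the factors $I-\alpha H_m\Gh_l$ into positive contractions. By \eqref{eq:mart} and properness, there is a constant $n_0$ such that $\sum\Wh_k^\top\Wh_k\succeq I$ over any $n_0$ consecutive blocks. For $\alpha_0$ small, a product of $n_0$ consecutive conjugated factors therefore has norm at most $1-c\alpha$. So the products of the original factors have norm at most $C$, and the product over the whole window has norm at most $Ce^{-cA}$. Fix $A$ so that this is at most $\frac12$.

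By \eqref{eq:window}, $\op{\Lambda_m}\le C\op{\Lambda_l}+C'\varepsilon$ inside the window, and $\op{\Lambda_m}\le\frac12\op{\Lambda_l}+C'\varepsilon$ at its end. Since $\Lambda_0=0$, induction over the windows gives $\op{\Lambda_m}\le(2C+1)C'\varepsilon$. Take $b$ to be twice this constant. Then the last condition in \eqref{eq:stop} does not fail.

\emph{Step 3 (the explained covariance).} Put $J_l=G_l\Gh_l^{-1}G_l^\top$. By Step~2, $J_l$, $G_l$ and $\Gh_l$ differ by $o(1)$. The use of $J_l$ is that the linear map of the quantized block cancels from it:
\[
(M_lG_l\Mh_l^\top)(\Mh_l\Gh_l\Mh_l^\top)^{-1}(M_lG_l\Mh_l^\top)^\top=M_lJ_lM_l^\top .
\]
The product of the first two factors on the left is $I+o(1)$. Expanding to first order in the two terms of size $h$ in \eqref{eq:gram}, and using $D_l=\Dh_l+o(1)$, we get
\[
J_{l+1}=M_lJ_lM_l^\top+h\bigl[V_l\Dh_l\Vh_l^\top+\Vh_l\Dh_lV_l^\top-\Vh_l\Dh_l\Vh_l^\top+o(1)\bigr].
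\]
Substitute $\Vh_l=\Vh_l^\circ+\Gamma_l$. The columns of $\Vh_l^\circ$ satisfy $\E v_i\hat v_i^{\circ\top}=\E\hat v_i^\circ\hat v_i^{\circ\top}=r_iI/d$. The terms linear in $\Gamma_l$ are noise terms, since $\Gamma_l$ is bounded and independent of $(V_l,\Vh_l^\circ)$. The bracket is therefore $F_{lh}(\tau(J_l))I-\Gamma_l\Dh_l\Gamma_l^\top+o(1)$ plus a noise term.

Multiply the recursion by $\Phi_{l+1,0}^{-1}$ on the left and by its transpose on the right, and ssum. In the noise terms we may replace $\Phi_{l+1,0}^{-1}$ by $\Phi_{l,0}^{-1}$, with relative error $O(\sqrt h)$. By \eqref{eq:mart} they then contribute $O(h\sqrt L)$. Hence
\begin{equation}\label{eq:J}
J_m=\Phi_{m,0}\Phi_{m,0}^\top+h\sum_{l<m}\Phi_{m,l+1}\bigl[F_{lh}(\tau(J_l))I-\Gamma_l\Dh_l\Gamma_l^\top\bigr]\Phi_{m,l+1}^\top+o(1).
\end{equation}
Here $0\le F_{lh}\le\nu$ and $\op{\Gamma_l\Dh_l\Gamma_l^\top}\le C\alpha$. For $\alpha_0$ small, the first condition in \eqref{eq:stop} therefore does not fail.

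Take traces, use Lemma~\ref{lem:prop}(ii), and put $g_l=\tau(\Gamma_l\Dh_l\Gamma_l^\top)\in[0,C\alpha]$. Then
\begin{equation}\label{eq:trJ}
\tau(J_m)=e^{-\nu mh}+h\sum_{l<m}e^{-\nu(m-l)h}\bigl[F_{lh}(\tau(J_l))-g_l\bigr]+o(1).
\end{equation}
In particular $\tau(J_m)\le1+o(1)$, so the second condition does not fail either, and the process never stops. Since $F_t$ is Lipschitz and non-decreasing, comparison with \eqref{eq:ode} gives
\[
q_\Pi(mh)-C\alpha-o(1)\le\tau(J_m)\le q_\Pi(mh)+o(1).
\]
By Proposition~\ref{prop:gram}(i),
\[
\nt{X_L-\Xh_L}^2=1-2\tau(G_L)+\tau(\Gh_L)+o_d(1)=1-\tau(J_L)+o(1).
\]
This proves the upper bound.

\emph{Step 4 (the price of the strength).} In \eqref{eq:Lambda}, the normalized inner product of the first term with $U_l$ is $o_d(1)$. Indeed, it is a centred linear function of $(V_l,\Vh_l^\circ)$ with conditional variance $O(d^{-2})$. Next, $U_l=(Z_l-\Zh_l)\Gh_l+o(1)$. The limit of $\nt{Z_l-\Zh_l}^2$ is $\mu^2\beta_{lh}$ under scalar normalization and $\mu^2/2$ under whitening, and both are positive. Thus
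\[
\nt{\Lambda_{l+1}}^2\ge(1-C\alpha)\nt{\Lambda_l}^2+ch,
\]
and $\nt{\Lambda_l}^2\ge ch/\alpha$ for $l\ge1/\alpha$. The matrix $\Wh_l$ is independent of $\Lambda_l$, so \eqref{eq:Gamma} gives $g_l\ge c\alpha^2h^{-1}\nt{\Lambda_l\Wh_l^\top}^2\ge c\alpha$ for these $l$. Insert this and the upper bound on $\tau(J_l)$ into \eqref{eq:trJ}. The result is $\tau(J_L)\le q_\Pi(T)-c\alpha+o(1)$.

\emph{Step 5 (the rate).} With shared randomness, any channel can be simulated exactly with expected length $I+O(\log(I+2))$, where $I$ is the mutual information between its input and output \cite{sfrl}. Apply this to each block in turn, with the weights and the earlier outputs as input. Under subtractive dither, the entropy of a grid index given the dither equals the mutual information between the target and the rounded value \cite{zf}. In either case an entry costs, up to lower-order terms, at most the differential entropy of its rounded value minus that of its error.

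Bound the first entropy by that of a Gaussian with the same second moment. With Gaussian errors an entry of $w_i$ costs $\iota(p_i)$, and an entry of $v_i$ with correction $\gamma$ costs at most $\iota(r_i)+d\,\E\gamma^2/(2r_i)$. The corrections add $C\alpha+o(1)$ to the rate. A uniform error has entropy smaller by $\frac12\log(2\pi e/12)$ than a Gaussian error of the same variance. The decoder also needs the $L$ numbers $\tau(\Gh_l)$ to accuracy $o_d(1)$, which takes $O(L\log d)$ bits.
\end{proof}

\begin{example}[ReLU]
For standardized ReLU, $\mu^2=\kappa'(1)=\pi/(2\pi-2)\approx0.733$. Take scalar normalization and $r=p=1-u$ for every neuron. Linearize \eqref{eq:ode} and \eqref{eq:odebase} at $u=0$. The two errors have the same growth rate $\kappa'(1)-\nu$, and their sources are $u$ and $(1+2\mu^2)u$. At fine resolution, compensation therefore gains a factor $2.47$, or $3.9$~dB, over the best uncompensated decoder, for every $T$. Unlike the gain in the linear networks of \cite{guo}, this stays bounded as the depth grows.
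\end{example}

\section{No code does better}\label{sec:converse}

\begin{theorem}[The distortion--rate function]\label{thm:main}
Under whitening, for every $R>0$,
\[
\lim_{L\to\infty}\ \limsup_{d\to\infty}\ \bigl|\DR_{L,d}(R)-\DR^*(R)\bigr|=0 .
\]
The limit is approached by the compensated scheme with Gaussian errors, $\alpha=L^{-1/2}$, and a mixture of two schedules.
\end{theorem}

The upper bound follows from Theorem~\ref{thm:comp} and the continuity of $\DR^*$, since any schedule can be made proper by moving an arbitrarily small mass. For the lower bound we draw two networks from the posterior given the message and bound their overlap. The overlap is governed by a summary of the pair whose entropy is much smaller than $n$. Given that summary, the rate constrains the cross moment of the two weight vectors.

\subsection{Two lemmas}

If $\cM$ is a random variable, a \emph{replica} of $\theta$ given $\cM$ is a conditionally independent copy of $\theta$. The proof of the first lemma is an increment argument, in the spirit of the pinning and correlation-rounding lemmas \cite{montanari,rt}.

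\begin{lemma}[The cross moment of two replicas]\label{lem:info}
Let $\theta\sim N(0,I_n)$ and $I(\theta;\cM)\le Rn$. Let $\mathcal S$ be a function on $\R^n\times\R^n$ with at most $e^{\epsilon^4n}$ values, where $0<\epsilon<1$. There is a variable $\cM^+$ containing $\cM$, with $I(\theta;\cM^+\mid\cM)\le2\epsilon^2n$, for which the following holds. Let $\theta'$ be a replica given $\cM^+$, and put $S=\mathcal S(\theta,\theta')$ and $\bar\theta=\E[\theta\mid\cM^+]$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item There are standard Gaussian vectors $\theta^\circ,\theta'^\circ$, each independent of $S$, with $\E|\theta-\theta^\circ|^2\le2\epsilon^4n$ and $\E|\theta'-\theta'^\circ|^2\le2\epsilon^4n$.
\item The contraction $\cK=\E[\theta^\circ\theta'^{\circ\top}\mid S]$ is within $C\epsilon n$ of $\E[\bar\theta\bar\theta^\top\mid S]$ in expected nuclear norm.
\item There is a symmetric matrix $\cP=\cP(S)$ with $0\preceq\cP\preceq(1-\epsilon)I$ such that
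\[
\E\fro{\cK-\cP}^2\le C\epsilon n,\qquad\E\tr\iota(\cP)\le(R+C\epsilon)n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\cM_0=\cM$. Given $\cM_k$, draw a replica $\theta'$ and let $\cM_{k+1}=(\cM_k,\theta',\mathcal S(\theta,\theta'),\mathcal S(\theta',\theta))$. The replica alone adds no information about $\theta$, so each step adds at most $2\epsilon^4n$. The minimum mean-square error of $\theta$ lies in $[0,n]$. Hence for some $k\le\epsilon^{-2}$ the next step lowers it by at most $\epsilon^2n$. Take $\cM^+=\cM_k$. Then, for every function $u$ of $(\cM^+,\theta',S)$,
\begin{equation}\label{eq:pin}
|\E\langle\theta-\bar\theta,u\rangle|\le\epsilon\sqrt n\,(\E|u|^2)^{1/2}.
\end{equation}
By exchangeability the same holds with the roles of $\theta$ and $\theta'$ reversed.

Talagrand's inequality \cite{talagrand} bounds the squared quadratic transport distance of a law from $N(0,I_n)$ by twice its relative entropy. Apply it to the laws of $\theta$ and $\theta'$ given $S$. Since $I(\theta;S)$ and $I(\theta';S)$ are at most $\epsilon^4n$, this gives (i).

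Write $\approx$ for equality up to $C\epsilon n$ in expected nuclear norm. For random vectors $y,y'$, the expected nuclear norm of $\E[yy'^\top\mid S]$ is the supremum of $\E\,y^\top Oy'$ over contractions $O=O(S)$. Therefore (i) and \eqref{eq:pin} give
\[
\cK\approx\E[\theta\theta'^\top\mid S]\approx\cP_0:=\E[\bar\theta\bar\theta^\top\mid S],\qquad
\cE:=\E[(\theta-\bar\theta)(\theta-\bar\theta)^\top\mid S]\approx I-\cP_0 .
\]
This proves (ii). Let $\cP$ be the positive part of $(1-\epsilon)I-\cE$. Because $\cP_0\succeq0$, the negative part has expected trace at most $C\epsilon n$. Thus $\cP\approx\cK$. Both matrices are contractions, so the Frobenius estimate follows. Finally, the Gaussian bound on entropy gives
\[
(R+3\epsilon^2)n\ge I(\theta;\cM^+,S)\ge-\tfrac12\E\log\det\cE\ge\E\tr\iota(\cP)-\tfrac12\E\tr(\cE-I)_+ ,
\]
and $\E\tr(\cE-I)_+\le C\epsilon n$.
\end{proof}

A general code may describe combinations of several neurons, or favour some directions of the stream. The proof below replaces both freedoms by root-mean-square fidelities. The next lemma shows that pruning achieves whatever this replacement could gain.

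The function $\iota(x)/x^2$ is strictly convex on $(0,1)$, with its minimum at $x_*\approx0.715$. Put $\tilde\iota(x)=\iota(x_*)x^2/x_*^2$ for $x\le x_*$, and $\tilde\iota(x)=\iota(x)$ for $x\ge x_*$. Then $\tilde\iota\le\iota$. The function $s\mapsto\tilde\iota(\sqrt s)$ is increasing and convex: it is continuously differentiable, and for $s=x^2\ge x_*^2$ its derivative $1/(4x(1-x))$ is increasing.

\begin{lemma}[Pruning]\label{lem:prune}
For $r,p\in[0,1)$ put $r'=\max(r,x_*)$, $p'=\max(p,x_*)$ and $\zeta=(r/r')(p/p')^2$. Then, for all $q\in[0,1]$,
\[
\zeta\,r'\kappa(p'q)\ge r\kappa(pq),\qquad \zeta\bigl(\iota(r')+\iota(p')\bigr)\le\tilde\iota(r)+\tilde\iota(p).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\kappa(q)/q^2$ is non-decreasing. The second is immediate when $r\ge x_*$. When $r<x_*\le p$, its left side minus its right side is $(1-\zeta)(\zeta\iota(x_*)-\iota(p))\le0$. When $r=ux_*$ and $p=vx_*$ with $u,v<1$, it reads $2uv^2\le u^2+v^2$.
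\end{proof}

In particular, the schedules in \eqref{eq:Dstar} never need to spend less than $\iota(x_*)\approx0.906$ bit on a weight of an active neuron.

\subsection{Proof of the lower bound}\label{sec:lower}

Let $\theta\in\R^n$ be $\sqrt d$ times the vector of weights. Let $\cM$ consist of the string and the shared randomness, so that $I(\theta;\cM)\le Rn$. If $\cM^+$ contains $\cM$ and $X'$ is the network of a replica given $\cM^+$, then
\begin{equation}\label{eq:mmse}
\E\nt{X_L-\Xh}^2\ge\E\nt{X_L-\E[X_L\mid\cM^+]}^2=1-\E\tau(X_LX_L'^\top)+o_d(1).
\end{equation}
By Lemma~\ref{lem:wick} and the moment bounds, it suffices to bound the overlap of the two Wick networks on an event of high probability, with $k_0$ large depending on $L$. The functions $\kappa^\diamond$ tend to $\kappa$ uniformly on $[-1,1]$, and satisfy $|(\kappa^\diamond)'(q)|\le C|q|$ there uniformly in $k_0$. We drop the superscript $\diamond$.

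Fix an integer $K$ and $\eta\in(0,1)$. Cut the blocks into $K$ \emph{stages} at $l_j=\lfloor jL/K\rfloor$, and put $t_j=hl_j$ and $\Phi_{[m,j]}=\Phi_{l_m,l_j}$. Let $j(i)$ be the stage of neuron $i$, and write $i\prec m$ if $j(i)<m$. In sums over neurons $i,i'$ we abbreviate $j=j(i)$ and $j'=j(i')$. A quantity is \emph{negligible} if its expected absolute value tends to zero as $d\to\infty$, then $L\to\infty$, then $\eta\to0$, with $K$ fixed. Constants $C$ do not depend on $K$ or $\eta$. Steps 1--3 apply to both normalizations.

\emph{Step 1 (freezing the input of each stage).} Put $z_i=w_i^\top X_{l_{j(i)}}$ and $\xi_i=\psi(z_i)$. We claim that w.h.p., for all $m\le K$ and in the norm $\nt{\cdot}$,
\begin{equation}\label{eq:freeze}
X_{l_m}=\Phi_{[m,0]}X_0+\sqrt h\sum_{i\prec m}\Phi_{[m,j]}v_i\xi_i+O(K^{-1/4}).
\end{equation}
Let $\widetilde\Xi_l$ be the family of the $\xi_i$ in block $l$, and let $j$ be the stage of that block. By \eqref{eq:split} the error is
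\[
\sqrt h\sum_{l<l_m}\Bigl[(\Phi_{l_m,l+1}B_l-\Phi_{[m,j]}V_l)\Xi_l+\Phi_{[m,j]}V_l(\Xi_l-\widetilde\Xi_l)\Bigr].
\]
By Lemma~\ref{lem:wick}(ii) and (iii), terms from different blocks are orthogonal up to $o_d(1)$. Up to the same error, $\Xi_l$ has Gram matrix $\nu I$, and $\Xi_l-\widetilde\Xi_l$ has Gram matrix $2[\nu-\kappa(\tau(\Phi_{l,l_j}A_{l_j}))]I$. Lemma~\ref{lem:prop}(i) gives $\op{A_l}\le C$. It also shows that this last Gram matrix and the coefficient of $\Xi_l$ are $O(K^{-1/2})$. The squared error is thus $O(K^{-1/2})$, which proves \eqref{eq:freeze}.

Call the weights \emph{typical} if they satisfy \eqref{eq:freeze}, Lemma~\ref{lem:wick}(i)--(iii) and Lemma~\ref{lem:prop} with $Y_l=I$, and if in addition
\begin{equation}\label{eq:typ}
\op{V_l}\le3,\qquad\op{W_l}\le3,\qquad|\langle w_i,w_{i'}\rangle-1_{i=i'}|\le d^{-2/5}\quad\text{for all }l,i,i'.
\end{equation}

\emph{Step 2 (two typical networks).} For two typical networks put
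\[
G_{mm'}=X_{l_m}X_{l_{m'}}'^\top,\qquad Q_{ii'}=\langle z_i,z'_{i'}\rangle=w_i^\top G_{jj'}w'_{i'},\qquad \cG=\{(i,i'):|Q_{ii'}|\ge d^{-1/10}\}.
\]
Since $\op{Q}\le C_L$, each row and each column of $\cG$ has at most $C_Ld^{1/5}$ elements. For any set of that many neurons, the Gram matrix of the $z_i$ is $I+o_d(1)$ in operator norm, and so is that of the $w_i$. We call the resulting bound the \emph{local Bessel inequality}. It shows that the sum of $Q_{ii'}^2$ over any row or column of $\cG$ is at most $1+o_d(1)$.

The sum of $\kappa(Q_{ii'})^2$ outside $\cG$ is at most $d^{-1/5}\fro{Q}^2\le C_Ld^{4/5}$. The Gram matrices of $X_{l_m}$ and of the main term of \eqref{eq:freeze} are within $o_d(1)$ of matrices of norm $O(1)$. By truncation of singular values, both families are within $o_d(1)$ of families of operator norm $O(1)$. Multiplying the two expansions \eqref{eq:freeze} and applying Lemma~\ref{lem:wick}(iii), we obtain, in $\nt{\cdot}$,
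\begin{equation}\label{eq:pair}
G_{mm'}=\Phi_{[m,0]}\Phi_{[m',0]}'^\top+h\!\!\sum_{\substack{(i,i')\in\cG\\ i\prec m,\ i'\prec m'}}\!\!\kappa(Q_{ii'})\,\Phi_{[m,j]}v_iv_{i'}'^\top\Phi_{[m',j']}'^\top+O(K^{-1/4}).
\end{equation}

\emph{Step 3 (conditioning on a summary).} For a typical pair, the summary $\mathcal S$ records the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The set $\cG$, and on it the numbers $\Qt_{ii'}$ obtained by rounding $(1-\eta)Q_{ii'}$ towards zero to a multiple of $1/d$. Put $\Qt=0$ elsewhere. For large $d$, every row and column of $\Qt$ has Euclidean norm at most $1$.
\item Matrices $\Gt_{mm'},\Pt_{mj},\Pt'_{mj}$ of norm $O(1)$, taken from fixed nets, within $O(\eta)$ of $G_{mm'},\Phi_{[m,j]},\Phi'_{[m,j]}$ in $\nt{\cdot}$. Under whitening we take each $\Gt_{mm'}$ to be a contraction, and $\Pt_{mj},\Pt'_{mj}$ to be $e^{-\nu(t_m-t_j)/2}$ times orthogonal matrices. This is possible for large $L$, by $A_l=I$ and Lemma~\ref{lem:prop}(iii).
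\end{itemize}
For other pairs $\cG$ is empty and the matrices are zero. Each net has at most $(C/\eta)^{d^2}$ points, and the first item takes $o(d^2)$ nats. The logarithm of the number of values of $\mathcal S$ is thus at most $CK^2d^2\log(C/\eta)$, which does not grow with $L$. We may therefore apply Lemma~\ref{lem:info} with $\epsilon\to0$ as $L\to\infty$. Take its $\cM^+$ in \eqref{eq:mmse}.

Let $\cP^V_{ii'}$ and $\cP^W_{ii'}$ be the $d\times d$ blocks of $\cP$ indexed by $(v_i,v_{i'})$ and $(w_i,w_{i'})$. We claim that
\begin{equation}\label{eq:condQ}
\Qt_{ii'}=\tau(\Gt_{jj'}^\top\cP^W_{ii'})+e_{ii'}\ \text{ on }\cG,\qquad\text{with }\frac1{Ld}\sum_{\cG}e_{ii'}^2\text{ negligible},
\end{equation}
and that, up to $O(K^{-1/4})$ and a negligible error in $\nt{\cdot}$,
\begin{equation}\label{eq:condG}
\Gt_{mm'}=\Pt_{m0}\Pt_{m'0}'^\top+\frac hd\sum_{i\prec m,\ i'\prec m'}\kappa(\Qt_{ii'})\,\Pt_{mj}\cP^V_{ii'}\Pt_{m'j'}'^\top .
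\end{equation}

For \eqref{eq:condQ}, start from $Q_{ii'}=w_i^\top G_{jj'}w'_{i'}$. Replace $Q$ and $G$ by their rounded versions, then $w$ by $w^\circ$, then $w'$ by $w'^\circ$. Here the superscript denotes the weights formed from $\theta^\circ$ and $\theta'^\circ$. These are Gaussian, so they satisfy \eqref{eq:typ} outside an event of superpolynomially small probability, which does not affect the expectations. By the local Bessel inequality, applied to one stage at a time, the expected sum of squared changes over $\cG$ is at most $CK(\eta^2+\epsilon^4)Ld+o(d)$. Conditional expectation given $S$ turns $w_i^{\circ\top}\Gt_{jj'}w_{i'}'^\circ$ into $\tau(\Gt_{jj'}^\top\cK^W_{ii'})$. Replacing $\cK$ by $\cP$ adds at most $C\fro{\cK-\cP}^2/d$ to the sum of squares, which in expectation is at most $C\epsilon Ld$.

For \eqref{eq:condG}, group the sum in \eqref{eq:pair} by pairs of stages. A group is $h\,\Phi\,\mathbf V\mathbf Q\mathbf V'^\top\Phi'^\top$. Here $\mathbf V$ is the concatenation of the $V_l$ in one stage, so $\op{\mathbf V}\le3\sqrt L$, and $\mathbf Q$ is a block of $\kappa[Q]$ restricted to $\cG$. Bounding row and column sums gives $\op{\mathbf Q}\le C$, and shows that passing to $\Qt$ changes $\mathbf Q$ by $O(\eta)+o_d(1)$ in norm. The middle factor $h\mathbf V\mathbf Q\mathbf V'^\top$ is thus bounded, and rounding the propagators costs $O(\eta)$. Replacing $\mathbf V$ by $\mathbf V^\circ$ costs at most $Ch\sqrt{L/d}\,\fro{\mathbf V-\mathbf V^\circ}$, which has expectation $O(\epsilon^2)$. The same holds for $\mathbf V'$. Now take the conditional expectation given $S$. Since $h/d=T/(Ld)$ and $\sum\kappa(\Qt_{ii'})^2\le Ld$, the Cauchy--Schwarz inequality shows that replacing $\cK$ by $\cP$ costs $O(\sqrt\epsilon)$ in expectation.

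\emph{Step 4 (reduction to one scalar).} From now on assume whitening. Put
\[
\omega_{ii'}=\nt{\cP^W_{ii'}},\qquad p_i=\Bigl(\sum_{i'}\omega_{ii'}^2\Bigr)^{1/2},\qquad r_i=\nt{\cP^V_{ii}} .
\]
These lie in $[0,1)$, and $\omega$ is symmetric. Since $\cP\succeq0$, we have $\cP^V_{ii'}=(\cP^V_{ii})^{1/2}O(\cP^V_{i'i'})^{1/2}$ for a contraction $O$. H\"older's inequality gives $\nt{\cP^V_{ii'}}\le\sqrt{r_ir_{i'}}$. Define $y_0,\dots,y_K\in[0,1]$ by
\begin{equation}\label{eq:y}
e^{\nu t_m}y_m=1+\frac hd\sum_{i\prec m}e^{\nu t_j}r_i\,\kappa(p_iy_j).
\end{equation}
We show that $u_{mm'}=(\nt{\Gt_{mm'}}-\sqrt{y_my_{m'}})_+$ is small.

By \eqref{eq:condQ}, $|\Qt_{ii'}|\le\nt{\Gt_{jj'}}\,\omega_{ii'}+|e_{ii'}|$ on $\cG$. The bound on $\kappa'$ then gives
\[
|\kappa(\Qt_{ii'})|\le\kappa\bigl(\sqrt{y_jy_{j'}}\,\omega_{ii'}\bigr)+Cu_{jj'}\omega_{ii'}^2+C|e_{ii'}\Qt_{ii'}| .
\]
Insert this in \eqref{eq:condG} and use the triangle inequality. The third term contributes a negligible amount, by the Cauchy--Schwarz inequality. Let $U_m$ be the largest $u_{jj'}$ with $j,j'\le m$. Since $u_{jj'}\le U_j+U_{j'}$ and $p_i\le1$, the second term contributes at most $CK^{-1}\sum_{j<\max(m,m')}U_j$.

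For the first term put $x_{ik}=(e^{\nu t_j}r_iy_j^k)^{1/2}$, and let $\kappa_k$ be the coefficient of $q^k$ in $\kappa$. Together with $\Pt_{m0}\Pt_{m'0}'^\top$, this term contributes at most
\begin{equation}\label{eq:CS}
e^{-\nu(t_m+t_{m'})/2}\Bigl[1+\frac hd\sum_{k\ge2}\ \sum_{i\prec m,\ i'\prec m'}\kappa_k\,\omega_{ii'}^k\,x_{ik}x_{i'k}\Bigr].
\end{equation}
Only powers $k\ge2$ occur, so $\sum_{i'}\omega_{ii'}^k\le p_i^k$. By the Cauchy--Schwarz inequality and \eqref{eq:y}, the expression \eqref{eq:CS} is at most $\sqrt{y_my_{m'}}$.

It follows that $U_m\le CK^{-1}\sum_{j<m}U_j+CK^{-1/4}$, up to a negligible error. Gronwall's inequality gives, again up to a negligible error,
\begin{equation}\label{eq:overlap}
\tau(\Gt_{KK})\le\nt{\Gt_{KK}}\le y_K+CK^{-1/4}.
\end{equation}

\emph{Step 5 (the rate).} Consider the spectral measure of $\cP$ with respect to the normalized trace on the $d$ coordinates of $w_i$. Its second moment is at least $p_i^2$. By Jensen's inequality for $s\mapsto\tilde\iota(\sqrt s)$, the mean of $\iota$ under this measure is at least $\tilde\iota(p_i)$. The same holds for $v_i$ and $r_i$. Summing over the neurons and using Lemma~\ref{lem:info}(iii),
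\[
\E\,\frac1{2Ld}\sum_i\bigl(\tilde\iota(r_i)+\tilde\iota(p_i)\bigr)\le\frac1n\E\tr\iota(\cP)\le R+C\epsilon .
\]
Replace each $(r_i,p_i)$ by the mixture from Lemma~\ref{lem:prune}, with mass $\zeta$ at $(r',p')$ and the rest at $(0,0)$. Averaging these mixtures over each stage defines a random schedule $\Pi$ with $\E R(\Pi)\le R+C\epsilon$. By the same lemma, the sequence \eqref{eq:y} is bounded above by an Euler approximation of \eqref{eq:ode} for this schedule. Hence $y_K\le q_\Pi(T)+C/K+o(1)$.

Combine this with \eqref{eq:mmse}, \eqref{eq:overlap} and \eqref{eq:Dstar}. Up to a negligible error, uniformly over codes,
\[
\E\nt{X_L-\Xh}^2\ge\DR^*(R+C\epsilon)-CK^{-1/4}.
\]
Let $d\to\infty$, $L\to\infty$, $\eta\to0$ and $K\to\infty$, in this order. This proves Theorem~\ref{thm:main}.\qed

\subsection{Corrections of vanishing rate}\label{sec:supp}

One may keep the rounded weights and store a short correction beside them, such as tuned scales or adapters of rank $o(d)$ at bounded precision. The next result bounds all such methods, under either normalization.

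\begin{theorem}\label{thm:supp}
Let $Y$ be the weights rounded with schedule $\Pi$, Gaussian errors and $\alpha=0$. Let $\cM'$ be any further message with $I(\theta;\cM'\mid Y)/n=o(1)$. Then every function $\Xh$ of $(Y,\cM')$ satisfies
\[
\E\nt{X_L-\Xh}^2\ge1-q_\Pi(T)-o(1).
\]
\end{theorem}

\begin{proof}
Apply Steps 1--3 of Section~\ref{sec:lower} to $\cM=(Y,\cM')$. The vector $\hat\theta=\E[\theta\mid Y]$ is Gaussian. Its covariance $\cP_\Pi$ is diagonal, with entries $r_i$ on $v_i$ and $p_i$ on $w_i$. Given $Y$, the vector $\theta$ is Gaussian with covariance at most $I$. Talagrand's inequality therefore gives
\[
\frac1n\E|\bar\theta-\hat\theta|^2\le\frac2n\,I(\theta;\cM^+\mid Y)=o(1).
\]
It also couples $\hat\theta$, within $2\epsilon^4n$ in mean square, to a vector with the same law that is independent of $S$. By Lemma~\ref{lem:info}(ii), $\E\fro{\cK-\cP_\Pi}^2/n=o(1)$. So \eqref{eq:condQ} and \eqref{eq:condG} hold with $\cP=\cP_\Pi$.

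By Lemma~\ref{lem:prop}(ii) and the Cauchy--Schwarz inequality, $|\tau(\Pt_{mj}\Pt_{mj}'^\top)|\le e^{-\nu(t_m-t_j)}+O(\eta)$. Take the trace of \eqref{eq:condG} with $m=m'$ and use \eqref{eq:condQ}. Up to a negligible error,
\[
|\tau(\Gt_{mm})|\le e^{-\nu t_m}+\frac hd\sum_{i\prec m}e^{-\nu(t_m-t_j)}r_i\,\kappa\bigl(p_i|\tau(\Gt_{jj})|\bigr)+CK^{-1/4}.
\]
Comparison with \eqref{eq:ode} bounds $|\tau(\Gt_{KK})|$ by $q_\Pi(T)+CK^{-1/4}$ plus a negligible error. Now use \eqref{eq:mmse} and take the limits as before.
\end{proof}

Weak compensation reaches this bound while storing only the rounded weights and one scalar per block.

\section{Limitations and open questions}

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item The converse against all codes uses whitening. Under scalar normalization the propagators are anisotropic, and a code may profit from favouring some directions. There $\DR^*$ is achievable and Theorem~\ref{thm:supp} holds, but we have not determined the distortion--rate function.
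\item The quantized network uses the smoothed activations $\phi^{(s)}$. We have not determined the optimum among networks that must keep $\phi$.
\item Theorem~\ref{thm:comp} covers strengths up to $\alpha_0$. We do not compute the error at full strength, nor the best strength at finite depth.
\item The correction uses limiting population moments. The effects of finite calibration data reported in \cite{guo} are outside the model, as are attention and bounded codebooks.
\item The quantizer with Gaussian errors is not computationally efficient.
\end{itemize}

\section{Related work}

The question and the comparison of two trajectories come from Guo \cite{guo}, and the compensated objective comes from \cite{qep,gptaq,qronos}. Our correction is fitted to the error in the residual stream, a form of compensation also used in WaterSIC \cite{watersic}. In the square linear networks of \cite{guo} full strength is optimal. Theorem~\ref{thm:comp} exhibits a cost of strength that is absent there and is unrelated to overfitting.

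For one linear layer, WaterSIC and its extension to Kronecker-factored metrics \cite{waterkron} come within $0.255$ bit of the Gaussian limit at high rate. The limit for matrix products is in \cite{optqmm}, and worst-case lower bounds on layer-wise error are in \cite{saab}. Rate--distortion theory was applied to model compression in \cite{gao}, with a tight result for linear models, and upper bounds for deep random ReLU networks are given in \cite{jeon}.

Feeding rounding errors forward so that their sum stays small is the principle of sigma--delta modulation \cite{dd}. Error feedback along the depth of a quantized residual computation is studied in \cite{solt,patel}. A covariance differential equation for residual networks with branch scale $L^{-1/2}$ is derived in \cite{hy}, and the scalar case of \eqref{eq:odebase} is an equation of that kind. Splitting an activation into a linear part and an almost orthogonal remainder is standard in the theory of random features; see \cite{fw}. The criterion for approximate Gaussianity in the appendix follows the contraction method described in \cite{np}. What we add is the analysis of the feedback loop in a nonlinear network at fixed rate, and a converse that covers every code.

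\section{Conclusion}

In a wide, deep residual network with Gaussian weights, compensation removes the rounding error in the linear part of the activation, and the error in the remainder follows \eqref{eq:ode}. The full gain is obtained with a strength that vanishes as the depth grows. No correction of vanishing rate gains more. When the stream is whitened, no method of compression does better at any rate than a single layer-wise pass with the best allocation of bits.

\appendix
\section{Proofs of Lemma~\ref{lem:wick} and Proposition~\ref{prop:gram}}\label{app:wick}

In this appendix $L$ and $k_0$ are fixed, and constants may depend on them. A centred polynomial in $x$ has a chaos expansion $z=\sum_{r\ge1}I_r(f_r)$, with symmetric tensors $f_r$ of order $r$, and $\langle z,z'\rangle=\sum_rr!\langle f_r,f_r'\rangle$. The Wick product $I_r(f)\diamond I_s(f')$ is $I_{r+s}$ of the symmetrization of $f\otimes f'$ \cite{janson}. A \emph{flattening} of a tensor is a matrix obtained by dividing its indices into two non-empty groups.

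A family of centred polynomials of bounded degree, with tensors $f_{i,r}$, is \emph{tame} if for each $r$ all flattenings of the tensor $(f_{i,r})_{i\le d}$, of order $r+1$, have bounded operator norm. One centred polynomial of bounded degree and bounded $L^2$ norm is \emph{flat} if all flattenings of its tensors $f_r$, $r\ge2$, have norm at most $\varepsilon_d=d^{-2/5}$.

We use the following bound for a contraction of several tensors. Put the tensors in any order. View each as a matrix from the indices it shares with earlier tensors to its remaining indices. The contraction is a composition of these matrices, each tensored with an identity. Its Euclidean norm is therefore at most the product of their operator norms. For tensors of flat polynomials, each tensor with indices of both kinds contributes a factor $\varepsilon_d$.

\begin{lemma}\label{lem:tame}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
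\item $X_0$ is tame. Tame families have bounded operator norm. They are closed under sums, multiplication by matrices of bounded norm, and entrywise Wick products.
\item Let $Y$ be tame and let $w$ be independent of it, with independent centred entries of subgaussian norm $O(d^{-1/2})$. Then $w^\top Y$ is flat except with superpolynomially small probability.
\item If $z$ is flat and $\langle z,z\rangle\to s\le1$ as $d\to\infty$, then
\[
\Bigl\lVert\psi^{(s)}(z)-\sum_{k=2}^{k_0}\frac{b_k}{\sqrt{k!}}z^{\diamond k}\Bigr\rVert_{L^2}^2\longrightarrow\sum_{k>k_0}b_k^2s^k .
\]
\item If $U,U'$ are tame and their members are flat, then $\fro{\psi^\diamond(U)\psi^\diamond(U')^\top-\kappa^\diamond[UU'^\top]}^2=O(d^{2/5})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only products need an argument. Symmetrization averages over permutations of the indices, so it suffices to treat $(f_i\otimes f_i')_i$. Take a flattening with $i$ among the row indices. It divides $f_i$ and $f_i'$ into matrices $F_i$ and $F_i'$, which may be vectors. At least one of them, say $F_i$, has a column index. The squared norm of the flattening is
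\[
\Bigl\lVert\sum_iF_i^\top F_i\otimes F_i'^\top F_i'\Bigr\rVert\le\Bigl\lVert\sum_iF_i^\top F_i\Bigr\rVert\max_i\fro{F_i'}^2 ,
\]
and tameness bounds both factors.

(b) A flattening for $w^\top Y$ has the form $\sum_iw_iF_i$. By tameness, $\op{\sum_iF_iF_i^\top}$ and $\op{\sum_iF_i^\top F_i}$ are bounded. The matrix series inequality \cite{tropp} bounds the probability that its norm exceeds $\varepsilon_d$ by $d^C\exp(-cd\varepsilon_d^2)$. The $L^2$ norm of $w^\top Y$ is at most $|w|\op{Y}$.

(c) Expand $z\cdot z^{\diamond k}$ by the product formula. The terms without contraction give $z^{\diamond(k+1)}$. Those in which a tensor of $z$ and one tensor of $z^{\diamond k}$ are completely contracted with each other give $k\langle z,z\rangle z^{\diamond(k-1)}$. In every other term some tensor can be given indices of both kinds, so the term has $L^2$ norm $O(\varepsilon_d)$.

Up to this error, we have obtained the recursion of the monic Hermite polynomials $\mathrm{He}_k(\,\cdot\,;s)$ for variance $s$. By induction and hypercontractivity, $z^{\diamond k}-\mathrm{He}_k(z;s)\to0$ in $L^2$ for every $k$. Taking expectations shows that the moments of $z$ converge to those of $N(0,s)$. Finally, $\psi^{(s)}$ is Lipschitz and equals $\sum_{k\ge2}b_k\mathrm{He}_k(\,\cdot\,;s)/\sqrt{k!}$ in $L^2(N(0,s))$. The claim follows.

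(d) Let $z,z'$ be members of the two families and let $k,m\ge2$. The inner product $\langle z^{\diamond k},z'^{\diamond m}\rangle$ is a bounded sum of contractions. Each matches all indices of $k$ tensors of $z$ with all indices of $m$ tensors of $z'$. Form the bipartite graph in which two tensors are adjacent if they share an index. There are three cases.

If every vertex has one neighbour, then $k=m$. These terms sum to $k!\langle z,z'\rangle^k$.

If exactly one vertex has several neighbours, the graph consists of a star and isolated edges. There is at least one isolated edge, because the side containing the centre has another vertex. The term is at most $C\varepsilon_d\sum_r|\langle f_r,f_r'\rangle|$.

Otherwise two vertices $u,v$ have several neighbours. We can order the vertices so that each of $u,v$ has an earlier and a later neighbour. If they are adjacent, they are the inner vertices of a path on four vertices, and we follow the path. If not, choose a pair of neighbours for each, and colour the chosen vertices with two colours so that each pair receives both. Put one colour before $u,v$ and the other after. The term is then $O(\varepsilon_d^2)$.

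Square these bounds and sum over the $d^2$ pairs of members. Tameness gives $\sum_{i,i'}\langle f_{i,r},f'_{i',r}\rangle^2=O(d)$, so the total is $O(d\varepsilon_d^2+d^2\varepsilon_d^4)=O(d^{2/5})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wick}]
When the weights of the earlier blocks have bounded norm, $X_k^\diamond$ is tame by (a). It is independent of $W_l$ for $l\ge k$. By (b), all pre-activations are flat w.h.p. Part (iii) now follows from (d), which is deterministic, and from the absence of a first chaos in $\psi^\diamond(U)$.

For (ii), condition on everything before the later of the two neurons, in an order compatible with the blocks. The Gaussian tail bound handles different neurons, and the Hanson--Wright inequality handles a single neuron \cite{vershynin}. By (ii) and (iii), the nonlinear parts of different blocks are orthogonal up to $o_d(1)$, and that of block $l$ has Gram matrix $\kappa^\diamond(\nt{X_l^\diamond}^2)I+o_d(1)$. Each $X_l^\diamond$ is a combination, with bounded matrix coefficients, of $X_0$ and the earlier nonlinear parts. Induction on $l$ gives (i), using $\kappa^\diamond(1)=\nu$.

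Finally,
\[
\nt{\psi(W_lX_l)-\psi^\diamond(W_lX_l^\diamond)}\le C\nt{X_l-X_l^\diamond}+\nt{\psi(W_lX_l^\diamond)-\psi^\diamond(W_lX_l^\diamond)},
\]
with $C$ independent of $k_0$. By (c) with $s=1$, the last term tends to zero as $d\to\infty$ and then $k_0\to\infty$. Induction on $l$ in \eqref{eq:split} proves the approximation statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
For (i), keep the quantized weights and define
\[
\Xh_0^\diamond=X_0,\qquad\Xh_{l+1}^\diamond=\Mh_l\Xh_l^\diamond+\sqrt h\,\Vh_l\psi^\diamond(\Wh_l\Xh_l^\diamond).
\]
This family is $\mathcal F_l$-measurable at block $l$, and is tame w.h.p.\ because $\op{\Gamma_k}\le1$. The pairs $(w_i,\hat w_i)$ of block $l$ are independent of one another and of $\mathcal F_l$, and $\E w_i\hat w_i^\top=\E\hat w_i\hat w_i^\top=p_iI/d$.

The preceding proof therefore applies to the two Wick networks together. Pre-activations of different neurons have inner products at most $d^{-2/5}$. For neuron $i$, the cross inner product is $p_i\tau(X_l^\diamond\Xh_l^{\diamond\top})+o_d(1)$, and the squared norm in the quantized network is $p_i\nt{\Xh_l^\diamond}^2+o_d(1)$. By (d), the two Gram matrices satisfy \eqref{eq:gram} with $\kappa^\diamond$ in place of $\kappa$, up to $o_d(1)$ in $\nt{\cdot}$. As $k_0\to\infty$ they converge to $G_l$ and $\Gh_l$, since $\kappa^\diamond\to\kappa$ uniformly.

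In particular, the variance of the $i$th quantized pre-activation tends to $s_i\le1-c$. The functions $\psi^{(s)}$ have a common Lipschitz constant and depend continuously on $s$ in the supremum norm. Using (c) as before, $\nt{\Xh_l-\Xh_l^\diamond}\to0$ as $d\to\infty$ and then $k_0\to\infty$. This proves (i).

For (ii), use the Wick network of the second set of weights in place of $\Xh^\diamond$. We have $\E w_iw_i'^\top=p_iI/d$, so the same computation gives the recursion for the cross Gram matrix. Lemma~\ref{lem:wick} supplies the approximation of both networks.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{qep} Y.~Arai and Y.~Ichikawa. Quantization error propagation: revisiting layer-wise post-training quantization. \emph{NeurIPS}, 2025.

\bibitem{waterkron} J.~Birnick and R.~Saab. WaterKron and FlipFlop Hessian: information-theoretically grounded quantization with Kronecker-factored Hessians. arXiv:2609.14706, 2026.

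\bibitem{dd} I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann.\ of Math.}, 158, 2003.

\bibitem{fw} Z.~Fan and Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{NeurIPS}, 2020.

\bibitem{gptq} E.~Frantar, S.~Ashkboos, T.~Hoefler and D.~Alistarh. GPTQ: accurate post-training quantization for generative pre-trained transformers. \emph{ICLR}, 2023.

\bibitem{gao} W.~Gao, Y.-H.~Liu, C.~Wang and S.~Oh. Rate distortion for model compression: from theory to practice. arXiv:1810.06401, 2018.

\bibitem{guo} T.~Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.

\bibitem{hy} S.~Hayou and G.~Yang. Width and depth limits commute in residual networks. \emph{ICML}, 2023.

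\bibitem{dbn} L.~Huang, D.~Yang, B.~Lang and J.~Deng. Decorrelated batch normalization. \emph{CVPR}, 2018.

\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{jeon} H.~J.~Jeon, Y.~Zhu and B.~Van Roy. An information-theoretic framework for supervised learning. arXiv:2203.00246, 2022.

\bibitem{sfrl} C.~T.~Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans.\ Inform.\ Theory}, 64, 2018.

\bibitem{gptaq} Y.~Li, R.~Yin, D.~Lee, S.~Xiao and P.~Panda. GPTAQ: efficient finetuning-free quantization for asymmetric calibration. \emph{ICML}, 2025.

\bibitem{watersic} E.~Lifar, S.~Savkin, O.~Ordentlich and Y.~Polyanskiy. WaterSIC: information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.

\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans.\ Telecommun.}, 19, 2008.

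\bibitem{np} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{optqmm} O.~Ordentlich and Y.~Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

\bibitem{patel} K.~S.~Patel and M.~Soltanalian. Scaling laws for quantized neural computation: geometry, synthesis, and execution. arXiv:2612.00664, 2026.

\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem{saab} R.~Saab, H.~Zhang and S.~Zhang. Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837, 2026.

\bibitem{solt} M.~Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.

\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom.\ Funct.\ Anal.}, 6, 1996.

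\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 12, 2012.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{zf} R.~Zamir and M.~Feder. On universal quantization by randomized uniform/lattice quantizers. \emph{IEEE Trans.\ Inform.\ Theory}, 38, 1992.

\bibitem{qronos} S.~Zhang, H.~Zhang, I.~Colbert and R.~Saab. Qronos: correcting the past by shaping the future\ldots\ in post-training quantization. arXiv:2505.11695, 2025.

\end{thebibliography}

\end{document}
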